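\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.2cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\Int}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\epi}{epi}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\title{Optimal Bodies of Revolution\\in the Aerodynamic Newton Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A body of revolution with a blunt front never has minimal resistance among convex bodies, whatever the base, the height and the dimension. In contrast, in every dimension from four on there are bases over which the unique optimal body is a body of revolution, and this body is found. An averaged Euler equation valid for all optimal bodies is also obtained.
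\end{abstract}

\section{Introduction}

Newton looked for the body of least resistance among bodies of revolution. Three centuries later, Brock, Ferone and Kawohl \cite{Brock} showed that his body can be improved by a rapid angular oscillation, and so it does not minimize the resistance
\[
J(u)=\int_\Omega f(u'(x))\,dx,\qquad f(p)=\frac1{1+|p|^2},
\]
among convex functions of given height on the disc.

Lokutsievskiy and Zelikin \cite{LZ} pose the problem for an arbitrary convex base $\Omega\subset\R^n$ and study it in the space of slopes $p$. They suggest that Newton's body fails because an optimal body satisfies $\det u''=0$ on its smooth parts. For $n=2$ this equation leaves a surface of revolution almost no freedom: its smooth parts must be conical or flat. For $n\ge3$ the explanation no longer works, since rotating a developable surface gives a hypersurface with $\det u''=0$. This raises a question that we have not found in the literature: \emph{can an optimal body be a body of revolution?}

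Two kinds of bodies are examined in \cite{LZ}. Those of the first kind have a flat front part. Those of the second kind have a sharp ridge in a plane of symmetry, called the Maxwell stratum. We show that the answer is different for the two kinds. A blunt front part always destroys rotational symmetry, while a Maxwell stratum can preserve it.

The obstacle to the negative statement is that, as noted in \cite{LZ}, an optimal body need not satisfy the Euler equation
\begin{equation}\label{eq:euler}
\Div f'(u')=0.
\end{equation}
We prove that \eqref{eq:euler} nevertheless holds on average over the faces of the body.

\section{Statement of the problem}

Let $\Omega\subset\R^n$, $n\ge2$, be compact and convex with $\Int\Omega\ne\emptyset$, and let $M>0$. The class $C_M$ consists of closed convex functions with effective domain $\Omega$ such that $\min u=0$ and $u\le M$ on $\Omega$. A solution of the problem
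\[
J(u)\to\min,\qquad u\in C_M,
\]
is called \emph{optimal}. It describes an $(n+1)$-dimensional body with \emph{front part} $\omega=u^{-1}(0)$. Any convex $v:\Omega\to[0,M]$ is a \emph{competitor}, that is, $J(v)\ge J(u)$. An optimal $u$ is not constant, so $u<M$ on $\Int\Omega$.

The earlier results closest to our question are the following (see \cite{Survey} for a recent survey).
\begin{enumerate}
\item \textit{Existence.} An optimal solution exists for all $\Omega$ and $M$ (\cite{BFK}, \cite[\S4]{LZ}).
\item \textit{The gap in the slopes.} If $u$ is optimal, then $|u'|\ge1$ almost everywhere outside $\omega$ (\cite{BFK}, \cite[\S5]{LZ}). Consequently, $\Int\omega\neq\emptyset$ if $M$ is less than the inradius of $\Omega$ \cite[Remark 1]{LZ}.
\item \textit{Developability.} For $n=2$, smooth parts of an optimal surface are developable \cite{Brock,LRP1,Nose}. Over the disc, no optimal solution is radial \cite{Brock}.
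\item \textit{Special classes.} Over the disc, the best convex hull of the base and a horizontal set has a regular polygon as its front part \cite{LRP2}. Bodies with one Maxwell stratum were studied in \cite{LZ,LZ2}. The candidates found in \cite{LRP2,LZ2} are not optimal in $C_M$ \cite{LWZ}.
\end{enumerate}
Only results 1 and 2 are used below.

\begin{defn}
A function $u\in C_M$ is a \emph{body of revolution} if, in suitable Cartesian coordinates, it is invariant under all rotations of the plane $(x_1,x_2)$.
\end{defn}

\begin{thm}\label{thm:main}
Let $n=k_1+\dots+k_m\ge3$, where the $k_i$ are positive integers. An optimal solution invariant under $O(k_1)\times\dots\times O(k_m)$ exists for some $\Omega$ and $M$ if and only if one of the $k_i$ equals $1$.
\end{thm}

This theorem is a consequence of more precise statements. Namely, we
\begin{itemize}
\item derive an averaged Euler equation for every optimal solution, with no smoothness assumptions (see \S\ref{sec:euler});
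\item prove that the front part of an optimal body of revolution has dimension exactly $n-1$ (see \S\ref{sec:front});
\item construct $O(n-1)\times O(1)$-invariant bodies that are the unique global minimizers in $C_M$ (see \S\S\ref{sec:maxwell}--\ref{sec:global}).
\end{itemize}

\section{Cutting by supporting planes}\label{sec:cut}

In \S\S\ref{sec:cut}--\ref{sec:front}, $u$ is an optimal solution. We write $L^n$ and $H^{n-1}$ for the Lebesgue and Hausdorff measures, and $C$, $c_0$ for positive constants that may change from line to line. For $n=2$ and smooth $\partial\Omega$, part (a) of the next lemma is due to Plakhov \cite{Note}, whose steep cut we use.

\begin{lemma}\label{lm:basic}
{\rm(a)} $u=M$ at $H^{n-1}$-almost every point of $\partial\Omega$. {\rm(b)} $\dim\omega\ge n-1$.
\end{lemma}

\begin{proof}
(a) Consider the competitor $v=\max\{u,M-\lambda\dist(x,\partial\Omega)\}$ as $\lambda\to\infty$, and put $A=\{v>u\}$. Since $L^n(A)\le C/\lambda$, we have $\int_Af(v')=O(\lambda^{-3})$. If (a) fails, then $u\le M-\delta$, $\delta>0$, on a cone joining an interior point to a subset of $\partial\Omega$ of positive measure. Hence $L^n(A)\ge c_0/\lambda$. A bounded convex function has integrable gradient, so $\int_A|u'|\to0$, and $|u'|=o(\lambda)$ on half of $A$. Thus $\lambda^3\int_Af(u')\to\infty$ and $J(v)<J(u)$, a contradiction.

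(b) If $\dim\omega\le n-2$, the surface area of the convex set $\{u\le t\}$ tends to $0$ with $t$. Result 2 and the co-area formula give $L^n\{u\le t\}=o(t)$. So the competitor $((1+\eps)u-\eps M)_+$ has resistance at most $J((1+\eps)u)+o(\eps)\le J(u)-c_0\eps+o(\eps)$, a contradiction.
\end{proof}

Let $u^*$ be the Legendre transform of $u$, and let $\ell_p(x)=\langle p,x\rangle-u^*(p)$ be the supporting plane with slope $p$. Thus $\ell_p(x)\le u(x)$, with equality exactly when $p\in\partial u(x)$. Call $p$ \emph{extreme} if $(p,u^*(p))$ is an extreme point of $\epi u^*$. Extreme slopes form a Borel set. The graph of $u^*$ over $\partial u(x)$ is a face of $\epi u^*$, so the extreme slopes in $\partial u(x)$ are exactly its extreme points.

Up to an $H^{n-1}$-null set, each point of $\Int\Omega$ is either a point of differentiability or a \emph{ridge point}, where $\partial u(x)$ is a nondegenerate segment $[p_+,p_-]$. The ridge points form a set that is $\sigma$-finite for $H^{n-1}$ \cite[\S2.2]{Schneider}. At a ridge point, $u'$ has approximate limits $p_\pm$ on the sides to which the vectors $\pm(p_+-p_-)$ point. We order $p_\pm$ lexicographically.

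We need three facts about a field $U\in BV_{\rm loc}$ \cite[\S\S3.7, 3.9]{AFP}. The measure $DU$ vanishes on $H^{n-1}$-null sets. On a set that is $\sigma$-finite for $H^{n-1}$, it equals its jump part. Finally, $DU$ vanishes on the set where $U$ has approximate limit $0$ (\emph{locality}).

For a bounded convex $v$ on $\Omega$, let $X_v$ be the field $f'(v')$ extended by zero to $\R^n$. Then $X_v\in BV(\R^n)$, with a norm bounded independently of $v$. Indeed, put $\Theta(p)=p/\sqrt{1+|p|^2}$. The norm $|f''(p)|$ is at most $C(1+|p|^2)^{-3/2}$, which is $C$ times the least eigenvalue of $\Theta'(p)$. So, for smooth $v$,
\[
\int_\Omega|D(f'(v'))|\le C\int_\Omega\Div\Theta(v')\le C\,H^{n-1}(\partial\Omega),
\]
and the general case follows by approximation.

On the ridge set, the measure $-\Div X_u$ has $H^{n-1}$-density $\kappa(p_+,p_-)+\kappa(p_-,p_+)$, where
\[
\kappa(p,q)=\frac{f(p)+\langle f'(p),q-p\rangle-f(q)}{|q-p|}.
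\]

\begin{defn}
The \emph{Euler measure} $\mathcal E$ is the following lift of $-\Div X_u$ from $\Int\Omega$ to $\Int\Omega\times\R^n$. The mass at a point of differentiability $x$ is placed at $(x,u'(x))$. At a ridge point $x$, the mass $\kappa(p_\pm,p_\mp)\,dH^{n-1}$ is placed at $(x,p_\pm)$.
\end{defn}

This signed measure is carried by extreme slopes. It is finite, because $|\kappa|\le\int_{[p_+,p_-]}|f''|$ is at most $C$ times the ridge density of the finite positive measure $\Div\Theta(u')$.

\begin{lemma}\label{lm:cut}
Let $E\subset\R^n$ be nonempty and compact, $g=\max_{p\in E}\ell_p$, and $T=\{x\in\Int\Omega:g(x)=u(x)\}$. Let $\psi$ be Lipschitz with $0\le\psi\le C(M-g)$ on $\Omega$, and put $u_\eps=\max\{u,g+\eps\psi\}$. Then
\begin{equation}\label{eq:cut}
\lim_{\eps\to+0}\frac{J(u_\eps)-J(u)}\eps=-\int_T\psi\,d(\Div V),\qquad V=\int_0^1X_{(1-s)g+su}\,ds.
\end{equation}
If all slopes in $E$ are extreme, this limit equals $\int_{\Int\Omega\times E}\psi(x)\,d\mathcal E$.
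\end{lemma}

\begin{proof}
Write $u_\eps=u+\eps\psi_\eps$, where $\psi_\eps=(\psi-(u-g)/\eps)_+$. Almost everywhere,
\[
f(u_\eps')-f(u')=\eps\langle V+O(\eps),\psi_\eps'\rangle .
\]
Moreover, $\int|\eps\psi'_\eps|\le C\eps+\int_{\{0<u-g<\eps\psi\}}|u'-g'|\to0$. So the quotient in \eqref{eq:cut} equals
\[
\int_\Omega\langle V,\psi_\eps'\rangle\,dx+o(1)=-\int_\Omega\psi_\eps\,d(\Div V)+o(1).
\]
To justify the integration by parts, compose $\psi_\eps$ with homotheties of ratio $\lambda\uparrow1$ about an interior point. The resulting Lipschitz functions converge to $\psi_\eps$ in $W^{1,1}$ and at every point of $\Omega$, since $u$ is continuous on segments. By Lemma \ref{lm:basic}(a), the boundary contributes nothing for small $\eps$. In the interior, $\psi_\eps\to\psi 1_T$ pointwise and boundedly. This proves \eqref{eq:cut}.

On $T$ we have $\partial g(x)=\conv(E\cap\partial u(x))$. At the points of $T$ where $u$ is differentiable, $V-X_u$ has limit $0$, so $\Div V=\Div X_u$ on this set by locality. Let $x\in T$ be a ridge point and let $E$ consist of extreme slopes. If both $p_\pm$ lie in $E$, then $V$ and $X_u$ have the same one-sided limits. If only $p_+$ does, then $g'(x)=p_+$, and with $\nu=(p_+-p_-)/|p_+-p_-|$ we get
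\[
V^+=f'(p_+),\qquad\langle V^-,\nu\rangle=\frac{f(p_+)-f(p_-)}{|p_+-p_-|}.
\]
So the density of $-\Div V$ is $\kappa(p_+,p_-)$. The case of $p_-$ is symmetric.
\end{proof}

For $n=2$, the next inequality was proved at every ridge point by Plakhov \cite{Ridge}.

\begin{lemma}\label{lm:ridge}
$\kappa(p_\pm,p_\mp)\ge0$ at $H^{n-1}$-almost every ridge point.
\end{lemma}

\begin{proof}
It suffices to show that $f$ lies above its chord on $[p_+,p_-]$. Otherwise there is a rational $\lambda\in(0,1)$ such that, with $q=(1-\lambda)p_++\lambda p_-$,
\[
f(q)<(1-\lambda)f(p_+)+\lambda f(p_-)
\]
on a set $\Sigma$ of positive measure. By Lusin's theorem we may assume that $\Sigma$ is compact and $q$ is continuous on it. Apply Lemma \ref{lm:cut} with $E=q(\Sigma)$ and $\psi=M-g$, so that $u_\eps$ is a competitor.

If $q(y)\in\partial u(x)$ with $y\in\Sigma$, then the affine function $p\mapsto\ell_p(x)$ on the segment $\partial u(y)$ has an interior maximum. Hence $\partial u(y)\subset\partial u(x)$. The ends of $\partial u(y)$ are extreme, so for almost every $x\in T$ the two subdifferentials coincide and $g'(x)=q(x)$. The density of $-\Div V$ at such a point is
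\[
\frac{f(q)-f(p_+)}{|q-p_+|}+\frac{f(q)-f(p_-)}{|q-p_-|}<0 .
\]
Since $T\supset\Sigma$, the limit \eqref{eq:cut} is negative, which contradicts optimality.
\end{proof}

\section{Euler's equation on the faces}\label{sec:euler}

Put $E_0=\{0\}$ if $\dim\omega=n$. If $\dim\omega=n-1$, Lemma \ref{lm:basic}(a) allows us to choose $x_0\in\Int\Omega$ in the relative interior of $\omega$. Then $\partial u(x_0)$ is a segment orthogonal to $\omega$ and containing $0$, and we let $E_0$ be the set of its ends. In both cases $\max_{p\in E_0}\ell_p\ge0$.

\begin{thm}\label{thm:euler}
For every Borel set $E\subset\R^n\setminus E_0$,
\[
W(E):=\int_{\Int\Omega\times E}(M-u(x))\,d\mathcal E=0 .
\]
\end{thm}

In other words, \eqref{eq:euler} holds after integration with the weight $M-u$ over any family of faces $\{u=\ell_p\}$, $p\notin E_0$, provided each ridge is shared between its two faces according to $\kappa$. Averaged conditions of this kind are known for the convex monopolist problem, from the sweeping of Rochet and Chon\'e \cite{RC} and its localization in \cite{MRZ}. Here the functional is not convex and the solution has ridges.

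\begin{proof}
For a compact set $E$ of extreme slopes, Lemma \ref{lm:cut} with $\psi=M-g$ gives $W(E)\ge0$. By inner regularity, $W$ is a nonnegative measure. Integration by parts, justified as in Lemma \ref{lm:cut}, gives
\[
W(\R^n)=-\int_\Omega\langle f'(u'),u'\rangle\,dx .
\]
Now take $E=E_0$. Then $\eps M\le u_\eps\le M$, so $v_\eps=(u_\eps-\eps M)/(1-\eps)$ is a competitor. Since $u_\eps'\to u'$ almost everywhere and $\langle f'(p),p\rangle$ is bounded,
\[
J(v_\eps)=J(u_\eps)-\eps W(\R^n)+o(\eps)=J(u)-\eps W(\R^n\setminus E_0)+o(\eps).
\]
Hence $W(\R^n\setminus E_0)=0$.
\end{proof}

\section{The front part of a body of revolution}\label{sec:front}

Let $(\rho,\theta)$ be polar coordinates in the plane $(x_1,x_2)$, and let $p_\perp=(p_1,p_2)$. Call a slope $p$ \emph{anchored} if $\max_\Omega\ell_p=M$, that is, if the supporting plane touches the rim of the base. Anchored slopes form a closed set.

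\begin{thm}\label{thm:front}
Let an optimal solution $u$ be a body of revolution. Then

{\rm(i)} $u'(x)$ is anchored for almost every $x$ with $u_\rho(x)\ne0$;

{\rm(ii)} $\dim\omega=n-1$.

\noindent In particular, no optimal solution is a body of revolution if $M$ is less than the inradius of $\Omega$.
\end{thm}

\begin{proof}
(i) We use the oscillation of \cite{Brock}, with Theorem \ref{thm:euler} in place of smoothness. Suppose that (i) fails. Then there is a compact invariant set $A\subset\Int\Omega$ of positive volume on which $u$ is differentiable, $u_\rho\ne0$, and $u'$ is not anchored. The set $E=u'(A)$ is compact and invariant, and it consists of extreme slopes. For some $\delta>0$ and all $p\in E$, we have $|p_\perp|\ge\delta$ and $\ell_p\le M-\delta$ on $\Omega$. The slopes in $E_0$ are fixed by the rotations, so $E\cap E_0=\emptyset$. By invariance,
\[
g(x)=\max_{p\in E}\Big(|p_\perp|\rho+\sum_{i\ge3}p_ix_i-u^*(p)\Big),
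\]
and therefore $g-\delta\rho$ is convex.

Take $\psi=M-g-\eta\rho$ in Lemma \ref{lm:cut}, with $\eta>0$ so small that $\psi\ge0$. Then $u_\eps$ is a competitor for small $\eps$. Since $W(E)=0$, we obtain $\int_{\Int\Omega\times E}\rho\,d\mathcal E\le0$. The same lemma with $\psi=\rho$ now gives
\[
j(t):=J(\max\{u,g+t\rho\})\le J(u)+o(t),\qquad t\to+0 .
\]

For a large integer $N$, put $\eps=\delta/N^2$ and
\[
v=\max\{u,\ g+\eps\rho(1+\cos N\theta)\}.
\]
A function $\rho\,a(\theta)$ is convex if $a+a''\ge0$, and this holds for $a=\delta+\eps(1+\cos N\theta)$. So $v$ is a competitor. Omitting the angular component of $v'$ increases $f(v')$. On $A$ this component equals $-\eps N\sin N\theta$, and $v'$ is bounded there. Hence
\[
J(v)\le\frac1{2\pi}\int_0^{2\pi}j\big(\eps(1+\cos N\theta)\big)\,d\theta-c_0\eps^2N^2\le J(u)+o(\eps)-c_0\delta\eps,
\]
a contradiction.

(ii) By Lemma \ref{lm:basic}(b), we must exclude $\dim\omega=n$. Assume this equality and consider
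\[
A_1=\{x\in\Int\Omega:\ |u'(x)|=1,\ u_\rho(x)\ne0\}.
\]
We show first that $L^n(A_1)=0$, and then that $L^n(A_1)>0$.

On the unit sphere $f'(p)=-p/2$. By locality, on the set $\{|u'|=1\}$ we have
\[
-\Div X_u=\tfrac12\Delta u\ge\frac{u_\rho}{2\rho}\,L^n\ge0 .
\]
The ridge part of $\mathcal E$ is nonnegative by Lemma \ref{lm:ridge}. But $E_0=\{0\}$, so $W(\{|p|=1\})=0$. Thus $L^n(A_1)=0$.

Almost every $x\in\partial\omega$ lies in $\Int\Omega$ and has a unique outer unit normal $\nu$. At such a point $\partial u(x)=[0,r\nu]$, where $r\ge1$ by result 2. Since
\[
\kappa(r\nu,0)=\frac{r(1-r^2)}{(1+r^2)^2},
\]
Lemma \ref{lm:ridge} gives $r=1$ almost everywhere (for $n=2$, see \cite{Ridge}). Approach such an $x$ by points outside $\omega$ at which $|u'|\ge1$ and (i) holds. Their gradients tend to $\nu$, so $\nu$ is anchored if $\nu_\perp\ne0$. The surface area measure $S(\omega,\cdot)$ is not concentrated in a hyperplane. Therefore $S(\omega,\mathcal N)>0$, where
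\[
\mathcal N=\{\nu:\ |\nu|=1,\ \nu_\perp\ne0,\ \max_\omega\ell_\nu=0,\ \max_\Omega\ell_\nu=M\}.
\]

Put $\omega_\lambda=(1-\lambda)\omega+\lambda\Omega$, $0<\lambda<1$. Mixed area measures are nonnegative \cite[\S5.1]{Schneider}, so $S(\omega_\lambda,\mathcal N)\ge(1-\lambda)^{n-1}S(\omega,\mathcal N)>0$. If $y\in\partial\omega_\lambda$ has a normal $\nu\in\mathcal N$, then $\ell_\nu(y)=\lambda M\ge u(y)$. Hence $u(y)=\lambda M$ and $\nu\in\partial u(y)$. In view of Lemma \ref{lm:basic}(a), the set $\{y\in\Int\Omega:\partial u(y)\cap\mathcal N\ne\emptyset\}$ meets each level $\{u=\lambda M\}$ in a set of positive $H^{n-1}$-measure. By the co-area formula it has positive volume, and so $L^n(A_1)>0$.
\end{proof}

\section{A Maxwell stratum of revolution}\label{sec:maxwell}

Theorem \ref{thm:front} shows where to look for an example: the body must be sharp, and its tangent planes must rest on the base. These are the features of the class $C_M^m$ of \cite{LZ}.

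Let $n=d+1\ge3$. From now on we write points as $(x,y)\in\R^d\times\R$ and put $\rho=|x|$, $e=x/\rho$. The base is a disc with a bevelled edge:
\[
\Omega_c=\{\rho\le2,\ |y|\le c\,b(\rho)\},\qquad b(\rho)=\min\{1,2-\rho\}.
\]
The substitution $u(x,y)=M(1-h(x,y/c))$ turns $J$, up to a constant factor, into
\[
I(h)=\int_{\Omega_1}\Phi(h_x,h_y)\,dx\,dy,\qquad\Phi(p,q)=\frac1{q^2+\alpha|p|^2+\beta},\quad\alpha=c^2,\quad\beta=\frac{c^2}{M^2},
\]
where $h$ is concave and $0\le h\le1$. Put $\eps=\max\{c,c/M\}$.

For a function $k(\xi)$ on $[a,1]$, define
\[
\gamma=k-\xi k',\quad P=-2\alpha k'\,\Phi(k'e,\gamma)^2,\quad B=2\gamma\,\Phi(k'e,\gamma)^2,\quad\varpi(\xi)=\int_0^1s(1+s\xi)^{d-1}ds,
\]
and consider the following problem for the pair $(a,k)$:
\begin{equation}\label{eq:ode}
\big(\varpi(P+\xi B)\big)'+\varpi B=0,\qquad k(a)=1,\quad k'(a)=0,\quad k(1)=0 .
\end{equation}
For $\alpha=\beta=0$ the equation reads $(\xi^2\varpi\gamma^{-3})'=0$. With the conditions at $a$, it gives
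\[
\gamma(\xi)=\Big(\frac{\xi^2\varpi(\xi)}{a^2\varpi(a)}\Big)^{1/3},\qquad k(\xi)=\frac\xi a-\xi\int_a^\xi\frac{\gamma(t)}{t^2}\,dt .
\]
The condition $k(1)=0$ becomes $R(a)=1$, where $R(a)=(a/\varpi(a))^{1/3}\int_a^1t^{-4/3}\varpi(t)^{1/3}dt$. We have $R(+0)=3$ and $R(1)=0$, and $R'=-\frac2{3a}-\frac{\varpi'}{3\varpi}<0$ wherever $R=1$. So there is exactly one root $a_0\in(0,1)$, and it is simple.

Along this solution, the coefficient of $k''$ in \eqref{eq:ode} is $6\varpi\xi^2\gamma^{-4}>0$. By the implicit function theorem, the solution continues smoothly to all small $\alpha,\beta$. Below, $(a,k)$ denotes this continuation. For small $\eps$, there are constants $Q$ and $c_0$, depending only on $n$, such that
\begin{equation}\label{eq:signs}
a\ge c_0,\qquad k''<0,\qquad1\le\gamma\le Q-1,\qquad B\ge c_0,\qquad B'\le-c_0,\qquad\|P\|_{C^1}=O(\eps^2).
\end{equation}

Put $s=1-|y|$ and
\[
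h_*(x,y)=\begin{cases}s,&\rho\le1+as,\\ s\,k(\xi),&\rho=1+s\xi,\quad a\le\xi\le1.\end{cases}
\]
This function is concave, because $h_*=\min_{a\le\xi\le1}\{\gamma(\xi)s+k'(\xi)(\rho-1)\}$ and $k'\le0$. It vanishes on $\partial\Omega_1$. The corresponding body is the convex hull of the base and a Maxwell stratum lying over $\{y=0\}$.

\begin{thm}\label{thm:example}
For every $n\ge3$ there is $\eps_0>0$ with the following property. If $c\le\eps_0$ and $M\ge c/\eps_0$, then $M(1-h_*(x,y/c))$ is the unique optimal solution in $C_M$ over $\Omega_c$.
\end{thm}

The proof occupies the next section. Let us first deduce the classification.

\begin{proof}[Proof of Theorem \ref{thm:main}]
If some $k_i=1$, the group is conjugate to a subgroup of $O(n-1)\times O(1)$, and Theorem \ref{thm:example} applies. If all $k_i\ge2$, an invariant optimal solution has $\dim\omega=n-1$ by Theorem \ref{thm:front}. The direction orthogonal to $\omega$ is then invariant, but the group has no invariant line.
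\end{proof}

\begin{remark}
Over one and the same thin base $\Omega_c$, rotational symmetry is broken for $M<c$ and restored for $M\ge c/\eps_0$. In the latter case the front part is a round $(n-1)$-dimensional ball, in contrast with the polygons of result 4.
\end{remark}

\begin{remark}
Our results do not decide whether a body of revolution can be optimal over the unit ball of $\R^n$, $n\ge3$, when $M\ge1$. Nor does Theorem \ref{thm:front} cover circle groups that rotate several planes at once.
\end{remark}

\section{Global optimality}\label{sec:global}

For $\eps=0$ the integrand is convex in $|h_y|$ and does not depend on $h_x$. So we have to estimate the deviation of $h_x$ by that of $h_y$ and by the first variation. Inequalities between partial derivatives of concave functions were applied to Newton's problem, for a different purpose, by Plakhov and Protasov \cite{PP}. All constants in this section depend only on $n$.

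Let $h$ correspond to an optimal solution, which exists by result 1. By Lemma \ref{lm:basic}(a), $h(x,\pm b)=0$ for almost all $x$. Write
\[
\{(x,y,t):0\le t\le h(x,y)\}=\{(x,t)\in S,\ -Y_-(x,t)\le y\le Y_+(x,t)\}.
\]
The functions $Y_\pm$ are concave on the convex set $S$, and $Y_\pm(x,0)=b$. Put
\[
Y=\tfrac12(Y_++Y_-),\qquad Z=\tfrac12(Y_+-Y_-),\qquad v_\pm=-\partial_tY_\pm\ge0,\qquad v=-Y_t .
\]
The Steiner symmetral $\{|y|\le Y\}$ is the subgraph of a concave function $\bar h$. This function is even in $y$, takes values in $[0,1]$, and vanishes almost everywhere on $\partial\Omega_1$. Put $w=\bar h-h_*$ on $\Gamma=\Omega_1\cap\{y>0\}$. We split $\Gamma$ into the flat zone $\Gamma_0=\{\rho\le1+as\}$ and the ruled zone $\Gamma_1$. On $\Gamma_1$ we use the coordinates $(s,\xi,e)$, in which $dx\,dy=s\rho^{d-1}ds\,d\xi\,de$.

The tangent plane of $\bar h$ at $(x,y)$ is nonnegative at the points $(x',1)\in\Omega_1$:
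\begin{equation}\label{eq:Lambda}
\Lambda(x'):=\bar h+s\bar h_y+\langle\bar h_x,x'-x\rangle\ge0\qquad\text{for }|x'|\le1 .
\end{equation}
On $\Gamma_1$, where $h_*$ is linear in $s$, we put
\begin{equation}\label{eq:sigma}
\sigma:=\Lambda(e)=\bar h-s\,\partial_s\bar h=w-s(\xi w_\rho-w_y)\ge0 .
\end{equation}

\begin{lemma}\label{lm:first}
For small $\eps$, the first variation $\mathcal L=\int_\Gamma\langle\Phi'(\nabla h_*),\nabla w\rangle$ satisfies
\[
\mathcal L\ge c_0\int_{\Gamma_1}\frac\sigma s\,dx\,dy+c_0\int_{\rho\le1+a}|w(x,0)|\,dx .
\]
\end{lemma}

\begin{proof}
The field $\Phi'(\nabla h_*)$ equals $(0,B(a))$ on $\Gamma_0$ and $(Pe,B)$ on $\Gamma_1$. It is bounded, continuous across $\xi=a$, and belongs to $W^{1,1}(\Gamma)$. On $\Gamma_1$ its divergence is $-m/s$, where
\[
m=-P'-\xi B'-(d-1)sP/\rho\ge c_0
\]
by \eqref{eq:signs}. Since $2\varpi+\xi\varpi'=(1+\xi)^{d-1}$, equation \eqref{eq:ode} means that
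\[
\int_0^1sm\rho^{d-1}ds=-(P'+\xi B')\varpi-P\varpi'=B\,(1+\xi)^{d-1}.
\]
Integrate $\mathcal L$ by parts and use this identity in the boundary term over $\{y=0,\ \rho>1+a\}$. We obtain
\[
\mathcal L=\iiint m\rho^{d-1}\big(\bar h-s\,\bar h|_{s=1}\big)\,ds\,d\xi\,de-B(a)\int_{\rho\le1+a}w(x,0)\,dx .
\]
In the last integral, $w(x,0)=\bar h(x,0)-1\le0$. The bracket is nonnegative by concavity, and its integral in $s$ equals $\frac12\int_0^1\sigma\,ds$.
\end{proof}

Next we separate a convex part of the integrand. Let $\phi$ be the convex $C^1$ function on $[0,\infty)$ that equals $q^{-2}$ on $[\frac12,Q]$ and is affine on each of the two remaining intervals. Then $\phi\le\min\{12,q^{-2}\}$, $|\phi'|\le16$, and $\phi<0$ for $q\ge2Q$. Fix a smooth cutoff $0\le\zeta(p,q)\le1$, even in $q$ and compactly supported in $\{q\ne0\}$, that equals $1$ for $|p|\le8Q$, $\frac14\le|q|\le2Q$. Put $\chi=\zeta\,(\Phi-q^{-2})\le0$. Then $\|\chi\|_{C^2}\le C\eps^2$ and, for small $\eps$,
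\begin{equation}\label{eq:minorant}
\Phi(p,q)\ge\phi(|q|)+\chi(p,q)-C\eps|p|\,1_{\{|p|>8Q\}} .
\end{equation}
Indeed, let $|p|\le8Q$. Then $\Phi\ge12$ for $|q|\le\frac14$, $\Phi>0>\phi$ for $|q|\ge2Q$, and $\Phi=q^{-2}+\chi$ in between. For $|p|>8Q$, use $\Phi\ge\phi\big(\sqrt{q^2+\alpha|p|^2+\beta}\big)$. Since $|k'|\le\gamma(1)$, equality holds in \eqref{eq:minorant} near all values of $\nabla h_*$.

The function $G(v)=v\phi(1/v)$ is convex and equals $v^3$ on $[1/Q,2]$. Put $\Psi(z)=\min\{|z|^2,|z|\}$, $\tau(z)=\min\{|z|^2,1\}$, and
\begin{align*}
D&=\mathcal L+\int_\Gamma\Psi(w_y)+\int_S\big(G(v_+)+G(v_-)-2G(v)\big),\\
\mathcal R&=\int_{\{|h_x|>8Q\}}|h_x|+\int_\Gamma\Psi(\nabla w)+\int_S\tau(\nabla Z).
\end{align*}
All three terms of $D$ are nonnegative.

\begin{lemma}\label{lm:rest}
$\mathcal R\le CD$.
\end{lemma}

\begin{proof}
Call a function $z$ \emph{controlled} if $\int\tau(z)\le CD$, and call a set controlled if its measure is at most $CD$. Sums and bounded multiples of controlled functions are controlled. By Lemma \ref{lm:first}, $\sigma/s$ and $\sqrt\sigma$ are controlled on $\Gamma_1$.

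If $\int\Psi(z)\le CD$, then the Hardy--Littlewood maximal function of $z$ in any one variable is controlled. To see this, apply the $L^2$ maximal inequality to $z1_{\{|z|\le1\}}$ and the weak $L^1$ inequality to the rest. Taking $z=w_y$, and recalling that $w(x,b)=0$ and $b-y\le s$, we find that
\begin{equation}\label{eq:hardy}
\frac ws\quad\text{and}\quad\frac{w(x,y)-w(x,0)}y\quad\text{are controlled on }\Gamma .
\end{equation}

\emph{Step 1: the derivative $Z_t$.} We pass from $\Gamma$ to $S$ by the substitution $t=\bar h(x,y)$, for which $dt=|\bar h_y|\,dy$ and $v=1/|\bar h_y|$. Since $|\bar h_y|\le Q+\Psi(w_y)$, controlled sets and functions remain controlled. Note that $v_\pm=v\mp Z_t$ and $|Z_t|\le v$. Where $|w_y|\le\frac14$, the value $v$ lies in a fixed compact subinterval of $(1/Q,2)$, so $G(v_+)+G(v_-)-2G(v)\ge c_0Z_t^2$. On the remaining set, $|Z_t|\,dt\le dy\le C\Psi(w_y)\,dy$. Hence $\int_S\Psi(Z_t)\le CD$. Since $Z(x,0)=0$, both $Z_t$ and $Z/t$ are controlled.

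\emph{Step 2: steep parts.} Let $\eta$ be $h$ or $\bar h$. The tangent plane of $\eta$ at $(x,y)$ is nonnegative at the point $(x-b\,\eta_x/|\eta_x|,0)\in\Omega_1$. Therefore
\[
|\eta_x|\le|\eta_y|+\frac\eta b\le|\eta_y|+\frac1{2b}\int_{-b}^b|\eta_y|\,dy ,
\]
and Jensen's inequality yields
\[
\int_{\{|\eta_x|>8Q\}}|\eta_x|\le2\int(|\eta_x|-4Q)_+\le4\int(|\eta_y|-2Q)_+ .
\]
For $\eta=\bar h$, the last integrand is at most $\Psi(w_y)$. For $\eta=h$, the last integral equals $\sum_\pm\int_S(1-2Qv_\pm)_+$. Here the integrands are at most $1$ and vanish outside the controlled set where $|w_y|>\frac14$ or $|Z_t|\ge\frac1{2Q}$. So in both cases the left-hand side is at most $CD$.

\emph{Step 3: the derivative $w_x$.} On $\Gamma_1$, the radial derivative $w_\rho$ is controlled by \eqref{eq:sigma} and \eqref{eq:hardy}, because $\xi\ge a$. Inequality \eqref{eq:Lambda} with $x'=-\bar h_x/|\bar h_x|$ gives $|\bar h_x|+\bar h_\rho\le\sigma$. So the square of the angular component of $w_x$ is
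\[
|\bar h_x|^2-\bar h_\rho^2\le2|\bar h_x|\,\sigma .
\]
By Step 2, this component is controlled too.

On $\Gamma_0$ the function $w$ is concave, with $w\ge0$ at $y=1$ and $w\le0$ at $y=0$. The segment from $(x-ase,1)$ to $(x+aye,0)$ passes through $(x,y)$ and lies in the closure of $\Gamma_0$. Concavity along it gives
\[
\frac{w(x+aye,0)}y-\frac{w(x,y)-w(x,0)}y\le aw_\rho-w_y\le\frac ws .
\]
The first fraction is controlled by Lemma \ref{lm:first}, since the map $x\mapsto x+aye$ is injective with Jacobian at least $1$ and $\int_0^\infty\tau(z/y)\,dy=2|z|$. The other two fractions are controlled by \eqref{eq:hardy}, and hence so is $w_\rho$. On $\Gamma_0$ we have $\Lambda(x')=w+sw_y+\langle w_x,x'-x\rangle$, so \eqref{eq:Lambda} gives
\[
|w_x|\le|w|+|w_y|+2|w_\rho| .
\]
Thus $w_x$ and $\max_{x'}\Lambda(x')$ are controlled on $\Gamma_0$. Together with Step 2, this proves $\int_\Gamma\Psi(\nabla w)\le CD$.

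\emph{Step 4: the derivative $Z_x$.} After discarding a controlled set, we may assume that $|\nabla w|\le\frac14$, $|w|\le s$ and, on $\Gamma_1$, $\sigma\le1$. Then $t\le2s$ and $v\le2$. For $|x'|\le1$, concavity of $Y_\pm$ gives
\[
Y_\pm-t\,\partial_tY_\pm+\langle\partial_xY_\pm,x'-x\rangle-1\ge0 .
\]
The half-sum of these two expressions is $v\Lambda(x')$. It bounds their half-difference, so
\begin{equation}\label{eq:Z}
|Z-tZ_t+\langle Z_x,x'-x\rangle|\le2\Lambda(x').
\end{equation}
Over $\Gamma_0$, take $x'=\pm Z_x/|Z_x|$ and subtract. This gives $|Z_x|\le2\max\Lambda$, which is controlled.

Over $\Gamma_1$, the choice $x'=e$ gives $a|Z_\rho|\le2(\sigma/s+|Z|/t+|Z_t|)$, which is controlled. For a unit vector $e'\perp e$ and $0<\lambda\le1$, take $x'=\sqrt{1-\lambda^2}\,e\pm\lambda e'$ in \eqref{eq:Z} and subtract:
\[
\lambda|\langle Z_x,e'\rangle|\le2\sigma+C\lambda^2 .
\]
With $\lambda=\sqrt\sigma$ (or $\lambda\to0$ if $\sigma=0$), we get $|\langle Z_x,e'\rangle|\le C\sqrt\sigma$. So $\nabla Z$ is controlled.
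\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:example}]
Put $F(p,q)=\phi(|q|)+\chi(p,q)$. On each line parallel to the $y$-axis, the intervals where $h$ and $\bar h$ are maximal have the same length, and $F=\phi(0)$ on them. On the rest of the line we take $t$ as the variable of integration. This gives
\[
\int_{\Omega_1}\big(F(\nabla h)-F(\nabla\bar h)\big)=\int_S\big(\hat F(\nabla Y+\nabla Z)+\hat F(\nabla Y-\nabla Z)-2\hat F(\nabla Y)\big),
\]
where $\hat F(p,-v)=G(v)+v\chi(p/v,1/v)$. The second summand of $\hat F$ has $C^2$ norm $O(\eps^2)$. So the right-hand side is at least the third term of $D$ minus $C\eps^2\int_S\tau(\nabla Z)$.

On $\Gamma$ we have $\bar h_y\le0$ and $1\le-\partial_yh_*\le Q-1$. The function $\phi$ is convex, and uniformly convex on $[\frac12,Q]$. Hence
\[
F(\nabla\bar h)\ge\Phi(\nabla h_*)+\langle\Phi'(\nabla h_*),\nabla w\rangle+c_0\Psi(w_y)-C\eps^2\Psi(\nabla w).
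\]
Combining these estimates with \eqref{eq:minorant} and Lemma \ref{lm:rest}, we obtain
\[
0\ge I(h)-I(h_*)\ge c_0D-C\eps\mathcal R\ge(c_0-C\eps)D .
\]
For small $\eps$ this forces $D=0$, and then $\mathcal R=0$. Thus $\nabla w=0$ and $\nabla Z=0$. The boundary values give $w=0$ and $Z=0$, that is, $h=h_*$.
\end{proof}

\end{document}
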